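# Recurrence, transience and the efficiency of decentralized epidemic management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the graph affects the loss from decentralization in the networked SIR game of Lindamulage De Silva, Lasaulce and Morărescu. We consider final-size costs, reciprocal contacts, a large health weight $c$ and a vanishing initial infection. The regions have comparable parameters, each can sustain the epidemic alone, and together they can suppress it. We prove that a pure Nash equilibrium exists on every network. A convex program attached to the network gives all equilibrium attack rates, up to constant factors and a constant rescaling of $c$. For identical regions with mostly internal contacts, it gives the excess $\mathrm{PoA}-1$ of the price of anarchy in the same sense. For such regions, $\mathrm{PoA}\to1$ as $c\to\infty$, uniformly over all planar networks. On large vertex-transitive networks, $\mathrm{PoA}\to1$ if and only if the limiting random walk is recurrent. If at most one sixth of the contacts are external, the limit there is exactly one plus the escape probability of the walk times a cost elasticity.

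## I. Introduction

During the Covid-19 pandemic, distancing rules were often set by regional authorities, each weighing its own economy against its own infections. Lindamulage De Silva, Lasaulce and Morărescu [1] modeled this situation as a one-shot game on a networked Susceptible-Infected-Recovered (SIR) model, in order to decide when decentralization is acceptable. Their existence theorem for a pure Nash equilibrium (NE) concerns weakly connected regions in which no admissible action makes the epidemic supercritical. They computed the Price of Anarchy (PoA) for five regions and left the influence of the graph for later work. This paper describes that influence for a severe disease, allowing supercritical actions.

Several epidemic games have known efficiency bounds. They include SIS protection games [2], [3], an SI game whose PoA can grow linearly with the number of agents [4], the inoculation game, whose PoA is bounded through the size and maximum degree of the graph [5], and a policy selection game with bounds in terms of the reproduction number [6]. The game of [1] has a variant with opinion dynamics [7], and the incentives of countries to eradicate a disease are studied in [8]. Outside epidemiology, amenability of the graph characterizes efficient local coordination [9]. Recurrence appears in a model of local agreements [10], where it makes the members' share of the benefit vanish. To our knowledge, no earlier work estimates the PoA of the game of [1] from both sides on arbitrary networks, or relates it to recurrence.

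The mechanism is the following. A region pays for the infections it exports only to the extent that they come back. When the disease is severe, the equilibrium lies close to the epidemic threshold, where chains of infection behave like long random walks. If the walk is recurrent, nearly all of the externality returns to its source. The difficulty is that the relevant walk is weighted by the unknown equilibrium, which need not be symmetric.

Our results hold for final-size costs, a large health weight $c$, and reciprocal, comparable regions (Assumption 1). Except for existence, they concern a vanishing initial infection. No constant depends on the number $K$ of regions or on the graph.

- A pure NE exists (Theorem 1), and a network index gives the order of every equilibrium attack rate (Theorem 2). For identical regions with mostly internal contacts (Assumption 2), the index gives the order of $\mathrm{PoA}-1$ (Theorem 3). Both estimates allow a constant rescaling of $c$.
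- Under Assumption 2, large vertex-transitive networks are efficient as $c\to\infty$ exactly when they are recurrent. We compute the limiting PoA when the share of external contacts is at most $1/6$ (Theorem 4).
- Under Assumption 2, every planar network has $\mathrm{PoA}\le1+O(1/\sqrt{\ln c})$, whatever its degrees and link weights (Theorem 5).

Sec. II presents the model and the index. Sec. III analyzes the equilibria and Sec. IV their efficiency. The proofs are in the Appendix.

## II. Problem statement

### A. Epidemic Model

Region $k\in\{1,\dots,K\}$, $K\ge2$, chooses a constant action $u_k\in\mathcal U_k=[U_k^{\min},U_k^{\max}]\subset[0,1)$. As in [1],
$$\dot s_k=-(1-u_k)s_k\sum_\ell\beta_{k\ell}i_\ell,\qquad \dot i_k=-\dot s_k-\gamma_ki_k .$$
The initial state is $s_k^0\in(0,1)$ and $i_k^0=\varepsilon s_k^0$, with $0<\varepsilon\le1$ and $s_k^0+i_k^0\le1$.

The *attack rate* is $z_k:=1-s_k(\infty)/s_k^0$, and we put $\lambda_k:=-\ln(1-z_k)$. Since $\gamma_\ell\int_0^\infty i_\ell\,dt=s_\ell^0(z_\ell+\varepsilon)$, we have the classical final-size relation
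$$\lambda_k=(1-u_k)\sum_\ell\frac{\beta_{k\ell}s_\ell^0}{\gamma_\ell}(z_\ell+\varepsilon).$$

### B. Game Model

Region $k$ minimizes the cost of [1] over the whole epidemic ($T=\infty$):
$$J_k(u)=a_ku_k+b_ku_k^2+c_k\,[s_k^0-s_k(\infty)],\qquad a_k,b_k,c_k\ge0 .$$

**Assumption 1.** There are $M>1$, a severity $c>0$ and population sizes $N_k$ with the following properties.

*Condition (i):* $N_k\beta_{k\ell}=N_\ell\beta_{\ell k}\ge0$, and the graph of positive rates is connected.

*Condition (ii):* The numbers $N_k$, $\gamma_k$, $s_k^0$, $\beta_{kk}$, $\sum_\ell\beta_{k\ell}$, $a_k+b_k$, $c_ks_k^0/c$ and $1-U_k^{\max}$ lie in $[1/M,M]$.

*Condition (iii):* For every $k$,
$$(1-U_k^{\max})\sum_\ell\frac{\beta_{k\ell}s_\ell^0}{\gamma_\ell}\le1-\frac1M,\qquad(1-U_k^{\min})\frac{\beta_{kk}s_k^0}{\gamma_k}\ge1+\frac1M .$$

Condition (iii) says that the strictest rules suppress the epidemic, while a region applying its mildest rule sustains it alone.

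Define the symmetric matrix $Q_{k\ell}:=\tau N_k\beta_{k\ell}s_k^0s_\ell^0/(\gamma_k\gamma_\ell)$, with row sums $d_k$, where $\tau$ is chosen so that $\max_kd_k=1$. We call $Q$ the *network*. Its smallest positive off-diagonal entry is $Q_{\min}$.

Put $R_k:=\gamma_k/(\tau N_ks_k^0)$, and use $v_k:=R_k(1-u_k)\in[\underline v_k,\overline v_k]$ as the action. Then
$$\frac{\lambda_k}{v_k}=(Qz)_k+\varepsilon d_k,\qquad J_k=g_k(v_k)+c_ks_k^0z_k. \tag{1}$$
The function $g_k$ is convex, with $\mu_k:=-g_k'=(a_k+2b_ku_k)/R_k$. Condition (iii) becomes $\underline v_kd_k\le1-1/M$ and $\overline v_kQ_{kk}\ge1+1/M$.

To isolate the role of the graph, our upper bounds on the PoA concern regions that differ only through their place in the network.

**Assumption 2.** The data $N_k,\gamma_k,s_k^0,\sum_\ell\beta_{k\ell},a_k,b_k,\mathcal U_k$ do not depend on $k$, and $c_ks_k^0=c$. Moreover, $Q_{kk}\ge1-\theta$ for all $k$, where $\theta\in(0,1/2)$.

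In this case $Q$ is stochastic, and we drop the index from $R,g,\mu,\underline v,\overline v$. The action $v=1$, that is $u^*=1-1/R$, is the epidemic threshold.

*Conventions.* The letters $A$ and $c_0$ denote large constants depending only on $M$, and also on $\theta$ under Assumption 2. The value of $A$ may change from line to line. We write $x\asymp y$ for $y/A\le x\le Ay$, and $\langle x\rangle:=K^{-1}\sum_kx_k$. For every profile, $v_k\asymp Q_{kk}\asymp1$ and $\lambda_k\le A$, so that $\lambda_k=z_k(1+O(z_k))$.

### C. Efficiency measures

The PoA is the largest value of $\sum_kJ_k$ at a pure NE, divided by $\min_u\sum_kJ_k$. We study
$$\mathrm{PoA}_0:=\limsup_{\varepsilon\to0}\mathrm{PoA}.$$
We compare it with two quantities that depend only on $Q$ and $c$.

*Escape probabilities.* Let $\Delta:=\operatorname{diag}(d)-Q$. The random walk on the network has transition matrix $P:=I-\Delta$, which equals $Q$ under Assumption 2. For $q>0$, set
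$$E_k(q):=\min_{\varphi_k=1}\Big\{\sum_{\ell<m}Q_{\ell m}(\varphi_\ell-\varphi_m)^2+q\sum_\ell\varphi_\ell^2\Big\}=\Big(\sum_{t\ge0}\frac{(P^t)_{kk}}{(1+q)^{t+1}}\Big)^{-1}, \tag{2}$$
and $E_k(0):=0$. If the walk starts at $k$ and is killed at each step with probability $q/(1+q)$, then $E_k(q)/(1+q)$ is the probability that it is never again at $k$.

For $c\ge2$, let $\xi_k(c)$ be the largest $\xi\ge0$ with $\xi\le E_k(\xi/c)$. We have $E_k(q)\le1+q$. Diagonalizing $\Delta$ shows that $E_k(q)/q$ decreases strictly from the value $K$ at $q=0^+$. Hence every $\xi\in[0,\xi_k(c)]$ satisfies the defining inequality, and
$$\xi_k(c)\le E_k(2/c)\le2,\qquad \xi_k(c)>0\iff K>c. \tag{3}$$

*The network index.* For $w\in[0,\infty)^K$ and $c\ge2$, let
$$\mathrm{Cap}_k^c(w):=\min_{\varphi\in[0,1]^K,\ \varphi_k=1}\Big\{\sum_{\ell<m}Q_{\ell m}w_\ell w_m(\varphi_\ell-\varphi_m)^2+\frac1c\sum_\ell w_\ell^3\varphi_\ell^2\Big\}.$$
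Call $w$ *$c$-feasible* if $w_k^3\le\mathrm{Cap}_k^c(w)$ for all $k$.

The function $\mathrm{Cap}_k^c$ is continuous and nondecreasing, so the feasible set is closed and stable under coordinatewise maxima. Testing with the indicator of a largest coordinate shows that this set lies in $[0,2]^K$. It therefore has a largest element $w(c)$, which is nonincreasing in $c$. The *index* of the network is
$$\Phi(c):=\langle w(c)\rangle .$$
In the variables $w_\ell^3$, both $\langle w\rangle$ and $\mathrm{Cap}_k^c$ are concave. Thus $\Phi(c)$ is the value of a convex program.

## III. Nash equilibrium analysis

### A. Existence

To an action profile we attach an electrical network. The link $k\ell$ has conductance $Q_{k\ell}z_kz_\ell$, and Region $k$ is tied to the ground by the conductance
$$\kappa_k:=\nu_k+\varepsilon d_kz_k,\qquad\nu_k:=\frac{z_k(e^{\lambda_k}-1-\lambda_k)}{v_k}\asymp z_k^3 .$$
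Let $C_k$ be the effective conductance between $k$ and the ground. Let $h^k$ be the potential when $k$ is held at $1$ and the ground at $0$.

**Lemma 1.** *Under Assumption 1, $z$ is a smooth function of $v$, and*
$$\frac{\partial z_\ell}{\partial v_k}=\frac{\lambda_kz_kz_\ell h^k_\ell}{v_k^2C_k}.$$

*Proof:* See Appendix A. ∎

**Theorem 1.** *Under Assumption 1, for $c\ge c_0$ and any $\varepsilon$, each $J_k$ is quasi-convex in $u_k$ and the game has a pure NE.*

*Proof:* See Appendix B. ∎

### B. Attack rates

The next results hold for all equilibria, so uniqueness is not needed.

**Lemma 2.** *Under Assumption 1, let $c\ge c_0$ and $\varepsilon\le1/c$. At every NE and for every $k$,*
$$z_k\le A/c,\qquad v_k\le\overline v_k-1/A,\qquad C_k\asymp cz_k^3 .$$

*Proof:* See Appendix C. ∎

A *limiting outcome* is a limit point, as $\varepsilon\to0$, of equilibrium vectors $z$.

**Theorem 2.** *Under Assumption 1, for $c\ge c_0$, every limiting outcome satisfies*
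$$w_k(Ac)/A\le cz_k\le A\,w_k(c/A)\qquad\text{for all }k.$$

*Proof:* See Appendix D. ∎

The following purely graph-theoretic statement brings in the random walk.

**Proposition 1.** *For every network, every $c\ge4$ and every $k$,*
$$\min_\ell\xi_\ell(c)\le w_k(c)\le\min\Big\{\sqrt{6\,\xi_k(c/2)},\ \frac{18\,\xi_k(c/2)}{Q_{\min}}\Big\}.$$

*Proof:* See Appendix E. ∎

Combining these two statements with (3) gives a threshold for elimination. If $K\le c/A$, every limiting outcome is zero. If $K\ge Ac$, every limiting outcome is positive in all regions. Neither condition involves the shape of the graph or the strength of its links.

## IV. Performance analysis

### A. Arbitrary networks

**Theorem 3.** *Let $c\ge c_0$.*

*(a) Under Assumption 1, $\mathrm{PoA}_0-1\ge\Phi(Ac)/A-A/c$.*

*(b) Under Assumptions 1 and 2, the optimal social cost tends to $Kg(1)$ as $\varepsilon\to0$, and*
$$\Phi(Ac)/A\le\mathrm{PoA}_0-1\le A\,\Phi(c/A).$$

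*Both lower bounds also hold for the best NE.*

*Proof:* See Appendix F. ∎

Under Assumptions 1 and 2, a family of networks is therefore uniformly efficient as $c\to\infty$ if and only if $\Phi(c)\to0$ uniformly on that family.

The Price of Connectedness of [1] compares the worst NE with the optima of the regions taken in isolation. Step 2 of Appendix F, applied to a single region, shows that its optimal cost tends to $g(1/Q_{kk})$. In case (b), the upper limit of this price is thus $\mathrm{PoA}_0\cdot Kg(1)/\sum_kg(1/Q_{kk})$.

### B. Recurrence and transience

A network is *vertex-transitive* if the permutations preserving $Q$ act transitively on the regions. The elasticity of the socio-economic cost at the threshold is
$$\eta:=\frac{\mu(1)}{g(1)}=\frac{(1-u^*)(a+2bu^*)}{au^*+b(u^*)^2}.$$

**Theorem 4.** *Let $Q_n$ be vertex-transitive networks satisfying Assumptions 1 and 2 with the same $M,\theta,R,a,b$ and action set. Suppose that $(Q_n^t)_{kk}\to p_t$ for every $t\ge0$, and let $E_\infty:=1/\sum_{t\ge0}p_t$.*

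*(a) In the recurrent case $E_\infty=0$, we have $\lim_{c\to\infty}\limsup_n\mathrm{PoA}_0=1$.*

*(b) In the transient case $E_\infty>0$, we have $\liminf_n\mathrm{PoA}_0\ge1+E_\infty/A$ for every $c\ge c_0$.*

*(c) If $\theta\le1/6$, then*
$$\lim_{c\to\infty}\limsup_{n\to\infty}\big|\mathrm{PoA}_0-(1+\eta E_\infty)\big|=0 .$$

*Proof:* See Appendix G. ∎

Consider $Q=(1-\theta)I+\theta W$, where $W$ is the simple random walk on a graph whose size tends to infinity. On lattices, as $q\to0$, the limit of (2) has order $\sqrt q$ in dimension one and $1/\ln(1/q)$ in dimension two [11]. Theorems 3 and 4 and Proposition 1 give Table I.

**Table I.** Large networks, $\theta\le1/6$.

| Graph | $\mathrm{PoA}_0-1$ as $c\to\infty$ |
|---|---|
| Cycle | $\asymp1/c$ |
| Square or triangular torus | $\asymp1/\ln c$ |
| Cubic torus | $\to(0.659\ldots)\,\eta\theta$ |
| Complete graph | $\to\eta\theta$ |

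For $R=1.5$, $a=0$ and $\theta=0.1$, the limiting PoA is $1$ on the triangular lattice and about $1.26$ on the cubic lattice. These two networks have the same degree, link weights and reproduction number.

A few long-range contacts remove the efficiency of the square torus. Replace $W$ by $(1-\delta)W+\delta\mathbf 1\mathbf 1^\top/K$, with $0<\delta\le1/2$. In the limit, this kills the lattice walk with probability $\delta$ at each jump. Hence $E_\infty\asymp1/\ln(1/\delta)$, and the limiting loss decreases only logarithmically with $\delta$.

### C. Planar networks

If regions interact only across common borders, the network is planar. No symmetry of the graph is then required.

**Theorem 5.** *Let Assumption 1 hold, let $c\ge c_0$, and let the graph of $Q$ be planar. Every limiting outcome satisfies*
$$c\langle z\rangle\le A\min\Big\{\frac1{\sqrt{\ln c}},\ \frac1{Q_{\min}\ln c}\Big\}.$$
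*If Assumption 2 also holds, $\mathrm{PoA}_0-1$ obeys the same bound.*

*Proof:* See Appendix H. ∎

## V. Conclusion

For a severe disease and similar regions, the loss from decentralization is governed by the probability that an exported chain of infections never returns. The loss vanishes as the severity grows on planar networks, and it persists on transient vertex-transitive ones.

We have not estimated $c_0$, and the exact limit in Theorem 4 is not proved for $1/6<\theta<1/2$. For unequal regions, we bound the attack rates from both sides but the PoA only from below. Finite horizons and non-reciprocal contacts are not covered.

## Appendix

### A. Proof of Lemma 1

We use standard facts on electrical networks [12, Ch. 2]. Take link conductances $G_{k\ell}$ and ground conductances $\kappa_k>0$. Let $L$ be the positive definite matrix of the energy
$$\sum_{\ell<m}G_{\ell m}(\varphi_\ell-\varphi_m)^2+\sum_\ell\kappa_\ell\varphi_\ell^2 .$$
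The least energy subject to $\varphi_k=1$ is $C_k=1/(L^{-1})_{kk}$. It is attained at $h^k_\ell=C_k(L^{-1})_{\ell k}\in[0,1]$. Symmetry of $L^{-1}$ gives $h^k_\ell/C_k=h^\ell_k/C_\ell$. Hence
$$h^k_\ell\le\frac{C_k}{C_\ell},\qquad C_k=\kappa_k+\sum_\ell G_{k\ell}(1-h^k_\ell)\ge\kappa_k+\sum_\ell G_{k\ell}\Big(1-\frac{C_k}{C_\ell}\Big)^+. \tag{4}$$

Every solution of (1) in $[0,1)^K$ is positive. If $z,\tilde z$ are solutions and $t:=\max_k\tilde z_k/z_k>1$, then $\tilde z_k\le1-e^{-t\lambda_k}<tz_k$ for all $k$, a contradiction. So the solution is unique.

The Jacobian of (1) in $z$ is $H:=D-Q$, where $D$ is diagonal with $D_k:=e^{\lambda_k}/v_k\asymp1$. We apply a Doob transform, with $Z:=\operatorname{diag}(z)$. The matrix $ZHZ$ has off-diagonal entries $-Q_{k\ell}z_kz_\ell$ and, by (1), row sums $\kappa_k$. Thus $ZHZ=L$ and
$$D\succ Q. \tag{5}$$
The implicit function theorem gives $\partial z_\ell/\partial v_k=(\lambda_k/v_k^2)(H^{-1})_{\ell k}$. The lemma follows from $H^{-1}=ZL^{-1}Z$.

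For later use, the identity $C_k=(Lh^k)_k$ reads
$$\frac{C_k}{z_k^2}=D_k-\sum_\ell Q_{k\ell}\frac{z_\ell h^k_\ell}{z_k}\le D_k-Q_{kk}. \tag{6}$$

### B. Proof of Theorem 1

We differentiate the fixed-point equation twice, as is done for the SIS model in [13]. Fix $k$ and let primes denote $\partial/\partial v_k$. Write $C=C_k$, $h=h^k$ and $\Pi:=D_kz_k^2$. We claim that, at every profile,
$$v_kz_k''/z_k'\ge1/A-A(z_k')^{2/3}. \tag{7}$$

From (1), $(Hz')_\ell=\mathbf 1_{\ell=k}\lambda_k/v_k^2$ and
$$(Hz'')_\ell=\mathbf 1_{\ell=k}\frac2{v_k}\Big(D_kz_k'-\frac{\lambda_k}{v_k^2}\Big)-\frac{e^{2\lambda_\ell}(z_\ell')^2}{v_\ell}.$$
Take the scalar product with $z'$. By Lemma 1, $\lambda_k/v_k^2=Cz_k'/z_k^2$ and $z_\ell'=z_k'z_\ell h_\ell/z_k$. Therefore
$$C\frac{z_k''}{z_k'}=\frac2{v_k}(\Pi-C)-\frac{z_k'}{z_k}\Sigma,\qquad\Sigma:=\sum_\ell\frac{e^{2\lambda_\ell}z_\ell^3h_\ell^3}{v_\ell}.$$
Since $\lambda_k\le e^{\lambda_k}z_k$, we have $z_k'/z_k\le\Pi/(v_kC)$. Thus
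$$v_k\frac{z_k''}{z_k'}\ge\frac{\Pi}{C^2}\Big(2C-\frac{2C^2}\Pi-\Sigma\Big). \tag{8}$$

Let $S:=\sum_\ell\nu_\ell h_\ell^2$. This is part of the energy of $h$, so $S\le C$. In particular, $(z_\ell h_\ell)^3\le A\nu_\ell h_\ell^2\le AC$ for every $\ell$. As $e^{2\lambda_\ell}z_\ell^3/v_\ell=(2+O(z_\ell))\nu_\ell$, we obtain
$$\Sigma\le2S+AC^{4/3}.$$

Now consider the links at $k$, together with the ground branch of conductance $\varepsilon d_kz_k$. They carry the total current $C-\nu_k$. Their total conductance is at most $L_{kk}=(1-\delta)\Pi$, where $\delta:=Q_{kk}/D_k\in[1/A,1)$. Their energy is not counted in $S$, so Cauchy–Schwarz gives
$$C-S\ge\frac{(C-\nu_k)^2}{(1-\delta)\Pi}\ge(1+\delta)\frac{C^2}\Pi-\frac{4C\nu_k}\Pi .$$
Here $\nu_k/\Pi\le Az_k\le AC^{1/3}$. The right side of (8) is therefore at least $2\delta-A\Pi C^{-2/3}$. Since $\Pi\asymp z_k^2$ and $z_k'\asymp z_k^3/C$, this proves (7).

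Wherever $J_k'=0$, we have $z_k'\le A/c$. For $c\ge c_0$, (7) then gives $z_k''>0$, hence $J_k''>0$. A function on an interval whose critical points are all strict local minima is quasi-convex.

The Debreu–Fan–Glicksberg theorem states that a game with compact convex action sets and continuous costs, each quasi-convex in the player's own action, has a pure NE. This completes the proof.

### C. Proof of Lemma 2

By Lemma 1, the first-order conditions at an NE are
$$c_ks_k^0\lambda_kz_k^2\le v_k^2\mu_kC_k\ \text{ if }v_k>\underline v_k,\qquad c_ks_k^0\lambda_kz_k^2\ge v_k^2\mu_kC_k\ \text{ if }v_k<\overline v_k. \tag{9}$$

Let $k$ maximize $z_k$. If $v_k=\underline v_k$, then $z_k\le\lambda_k\le(1-1/M)(z_k+\varepsilon)$, so $z_k\le M\varepsilon$. Otherwise, (9) and (6) give $cz_k^3\le AC_k\le Az_k^2$. In both cases, $z_k\le A/c$.

For any $k$, (5) now gives $v_kQ_{kk}<e^{\lambda_k}\le1+A/c$. By Condition (iii), $v_k\le\overline v_k-1/A$. Hence $u_k\ge1/A$ and $\mu_k\asymp1$, and (9) yields $C_k\le Acz_k^3$.

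For the reverse inequality, let $j$ maximize $z_j^3/C_j$. If $v_j>\underline v_j$, this ratio is at most $A/c$ by (9). Suppose that $v_j=\underline v_j$. By (4) and the choice of $j$,
$$(h^j_\ell)^3\le h^j_\ell\le C_j/C_\ell\le z_j^3/z_\ell^3 .$$
Then (6) gives $C_j/z_j^2\ge1/\underline v_j-d_j\ge1/A$. So again $z_j^3/C_j\le Az_j\le A/c$.

### D. Proof of Theorem 2

From now on, $\zeta:=cz$. Since $c^2\nu_\ell\asymp\zeta_\ell^3/c$, the variational formula for $C_k$ gives
$$\mathrm{Cap}_k^c(\zeta)/A\le c^2C_k\le A\,\mathrm{Cap}_k^c(\zeta)+Kc^2\varepsilon .$$
By Lemma 2, we may therefore fix $A$ such that every NE satisfies
$$\mathrm{Cap}_k^c(\zeta)<A\zeta_k^3,\qquad\zeta_k^3\le A\,\mathrm{Cap}_k^c(\zeta)+AKc^2\varepsilon. \tag{10}$$
We use the scaling rule $\mathrm{Cap}_k^c(tw)=t^2\mathrm{Cap}_k^{c/t}(w)$.

For a limiting outcome, the second inequality in (10) says that $\zeta/A$ is $(c/A)$-feasible. Hence $\zeta\le Aw(c/A)$.

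For $\varepsilon>0$, the first inequality says that the positive vector $x:=A\zeta$ satisfies $\mathrm{Cap}_k^{Ac}(x)<x_k^3$. We apply the usual comparison argument for monotone sublinear maps. Let $w=w(Ac)$, and let $t:=\max_\ell w_\ell/x_\ell$ be attained at $k$. If $t\ge1$, then
$$w_k^3\le\mathrm{Cap}_k^{Ac}(tx)\le t^3\,\mathrm{Cap}_k^{Ac}(x)<t^3x_k^3=w_k^3,$$
which is impossible. Hence $w(Ac)\le A\zeta$.

### E. Proof of Proposition 1

We have $\mathrm{Cap}_k^c(\xi\mathbf 1)=\xi^2E_k(\xi/c)$. So the constant vector with value $\min_\ell\xi_\ell(c)$ is feasible, which proves the lower bound.

For the upper bound, assume that $w=w(c)\ne0$. Suppose $w_k=0<w_\ell$ on some link. Raising $w_k$ to a small $t>0$ makes $\mathrm{Cap}_k^c$ at least a fixed multiple of $t$, and so preserves feasibility. This contradicts maximality. Thus $w>0$ by connectedness. Maximality also forces $\mathrm{Cap}_k^c(w)=w_k^3$ for all $k$.

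Apply (4) to the network with conductances $Q_{\ell m}w_\ell w_m$ and ground conductances $w_\ell^3/c$. For neighbors with $w_m\ge w_\ell$, it gives $w_\ell^3\ge Q_{\ell m}w_\ell(w_m-w_\ell)$. Since $w\le2$, all neighbors satisfy
$$w_m\le3w_\ell/Q_{\min}. \tag{11}$$

Send a unit current from $k$ to the ground in this network. By (4), the voltages satisfy $V_k=w_k^{-3}$ and $0<V_\ell\le w_\ell^{-3}$. The ground currents $I_\ell=w_\ell^3V_\ell/c$ are thus at most $1/c$, and they sum to $1$.

Orient each link so that $V_\ell\ge V_m$, and let $I_{\ell m}=Q_{\ell m}w_\ell w_m(V_\ell-V_m)$. For $0<\alpha<1$, concavity and Kirchhoff's node law give
$$\alpha\sum I_{\ell m}V_\ell^{\alpha-1}(V_\ell-V_m)\le\sum I_{\ell m}(V_\ell^\alpha-V_m^\alpha)=V_k^\alpha-\sum_\ell I_\ell V_\ell^\alpha\le w_k^{-3\alpha}. \tag{12}$$

Measured with the conductances $Q_{\ell m}$, the same flow has link energy
$$\mathcal E=\sum\frac{I_{\ell m}^2}{Q_{\ell m}}=\sum w_\ell w_mI_{\ell m}(V_\ell-V_m).$$
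Using $w_\ell w_m\le2V_\ell^{-1/3}$ and (12) with $\alpha=2/3$, we get $\mathcal E\le3/w_k^2$. Using (11) and $\alpha=1/3$, we get $\mathcal E\le9/(Q_{\min}w_k)$.

Put $\xi:=\max\{w_k^2/6,\ Q_{\min}w_k/18\}$ and $q:=2\xi/c$. By Thomson's principle, an effective resistance is at most the energy of any unit flow. Hence
$$\frac1{E_k(q)}\le\mathcal E+\frac1q\sum_\ell I_\ell^2\le\frac1{2\xi}+\frac1{cq}=\frac1\xi .$$
This means that $\xi\le\xi_k(c/2)$.

### F. Proof of Theorem 3

Let $\mathrm{OPT}$ be the optimal social cost, and let $\varepsilon\le1/c$.

*Step 1: part (a).* Suppose that a profile satisfies $\operatorname{diag}(1/v)\succeq Q$. Multiply (1) by $z_k$, sum over $k$, and use $\lambda_k-z_k\ge z_k^2/2$. This gives $\sum z_k^3\le A\varepsilon\sum z_k$, hence
$$\langle z\rangle\le A\sqrt\varepsilon. \tag{13}$$

Given an NE $v$, put $t:=M(e^{\max_k\lambda_k}-1)\le A/c$ and
$$1/\tilde v_k:=\max\{1/v_k,\ (1-t)D_k+td_k\}.$$
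The profile $\tilde v$ is admissible, because
$$\underline v_k[(1-t)D_k+td_k]\le(1-t)(1+t/M)+t(1-1/M)\le1 .$$
It satisfies $|\tilde v_k-v_k|\le A/c$. By (5) and $\Delta\succeq0$, it also satisfies $\operatorname{diag}(1/\tilde v)\succeq Q$. Applying (13) to $\tilde v$, we get
$$\sum_kJ_k(v)-\mathrm{OPT}\ge K\big(\langle\zeta\rangle/A-A/c-Ac\sqrt\varepsilon\big).$$
Since $\mathrm{OPT}\le AK$, Theorem 2 gives (a).

*Step 2: the optimum under Assumption 2.* Gershgorin's theorem gives $(1-2\theta)I\preceq Q\preceq I$. So (5) implies $D^{-1}\prec Q^{-1}$. Testing on $\mathbf 1$ yields $\sum_kv_k(1-z_k)\le K$, that is, $\langle v\rangle\le1+R\langle z\rangle$. By convexity of $g$, every profile satisfies
$$\langle J\rangle\ge g(1)+(c-\mu(1)R)\langle z\rangle\ge g(1)+\langle\zeta\rangle/2. \tag{14}$$
Applying (13) to $v=\mathbf 1$ shows that $\mathrm{OPT}\to Kg(1)$. As $g(1)\asymp1$, (14) and Theorem 2 give the lower bound in (b).

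For the upper bound, it remains to prove that every NE satisfies
$$\langle g(v)\rangle\le g(1)+A\langle\zeta\rangle. \tag{15}$$

*Step 3: effective conductances vary slowly.* Put $\omega_k:=(\mu(1)C_k/c)^{1/3}\asymp z_k$. By (4) and Lemma 2,
$$\frac\varepsilon{z_k}+\sum_\ell Q_{k\ell}\frac{z_\ell}{z_k}\Big(1-\frac{C_k}{C_\ell}\Big)^+\le\frac{C_k}{z_k^2}\le A\zeta_k .$$
Moreover, $(\omega_\ell/\omega_k-1)^+\le A(z_\ell/z_k)(1-C_k/C_\ell)^+$ and $(1-\omega_\ell/\omega_k)^+\le(\omega_k/\omega_\ell-1)^+$. Since $Q$ is symmetric, it follows that
$$\sum_k\frac\varepsilon{\omega_k}+\sum_{k,\ell}Q_{k\ell}\Big|\frac{\omega_\ell}{\omega_k}-1\Big|\le A\sum_k\zeta_k. \tag{16}$$

Let $y_k:=(\lambda_kz_k^2)^{1/3}/\omega_k\asymp1$. Both $\lambda_k/\omega_k$ and $z_k/\omega_k$ equal $y_k+O(z_k)$. Dividing (1) by $\omega_k$ and using (16), we find
$$\sum_k\big|y_k/v_k-(Qy)_k\big|\le A\sum_k\zeta_k. \tag{17}$$

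*Step 4: actions are close to the threshold.* By (9), $(y_k/v_k)^3\ge\mu(v_k)/(v_k\mu(1))$, with equality unless $v_k=\underline v$. The right side is decreasing in $v_k$ and equals $1$ at $v_k=1$. Also $\underline v\le1-1/M$. Therefore
$$(v_k-1)(1-y_k/v_k)\ge0,\qquad|y_k/v_k-1|\le A|v_k-1|. \tag{18}$$

Set $\sigma_k:=(v_k-1)y_k/v_k$ and $x:=(I-Q)y$. These vectors have bounded entries, and (17) says that $\sum|x_k-\sigma_k|\le A\sum\zeta_k$. We have $\sum x_k=0$. Since $0\preceq I-Q\preceq2\theta I$, we also have $\|x\|^2\le2\theta(y-\mathbf 1)^\top x$. Hence
$$\Big|\sum\sigma_k\Big|\le A\sum\zeta_k,\qquad\sum\sigma_k^2\le2\theta\sum(y_k-1)\sigma_k+A\sum\zeta_k .$$
By (18), $\sigma_k^2-(y_k-1)\sigma_k=\sigma_k(1-y_k/v_k)\ge0$. Thus $(1-2\theta)\sum\sigma_k^2\le A\sum\zeta_k$.

Finally, (18) and $|\sigma_k|\asymp|v_k-1|$ give $g(v_k)=g(1)-\mu(1)\sigma_k+O(\sigma_k^2)$. Summing over $k$ proves (15), and Theorem 2 completes the proof.

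### G. Proof of Theorem 4

By transitivity, $E_k$ and $\xi_k$ do not depend on $k$. Denote them by $E^{(n)}$ and $\xi^{(n)}$. By (2) and dominated convergence, $E^{(n)}(q)$ tends to a limit $E(q)$, and $E(q)\downarrow E_\infty$ as $q\downarrow0$.

By (3), $\limsup_n\xi^{(n)}(c)\le E(2/c)$. If $E_\infty>0$, then $\xi^{(n)}(c)\ge E_\infty/2$ for all large $n$. Parts (a) and (b) now follow from Theorem 3 and Proposition 1.

For (c), we may assume $E_\infty>0$. Take any sequence of equilibria in which $c\to\infty$, $n$ is large enough in terms of $c$, and $\varepsilon$ is small enough in terms of $(c,n)$. It suffices to show that $\langle J\rangle\to g(1)+\mu(1)E_\infty$.

*Step 1: eventually $v_\ell>1-2\theta$ for all $\ell$.* Let $k$ maximize $z$. By (1), $v_k\ge1-o(1)$. So (9) and (6) give
$$\zeta_k\le\mu(v_k)\,v_k\big(e^{\lambda_k}-(1-\theta)v_k\big)\le\mu(1)\theta+o(1), \tag{19}$$
because $\mu(v)$ and $v(1-(1-\theta)v)$ are nonincreasing for $v\ge1$. By (5), $v^+:=\max_\ell v_\ell\le1/(1-\theta)+o(1)$.

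Let $j$ minimize $v_j$, with ties broken by the largest $z_j$, and suppose that $v_j\le1-2\theta$. If $z_\ell>z_j$, then $v_\ell>v_j\ge\underline v$ and $\lambda_j/\lambda_\ell\le z_j/z_\ell$. In that case (4) and (9) give
$$(h^j_\ell)^3\le C_j/C_\ell\le(z_j/z_\ell)^3(v_\ell/v_j)^2 .$$
Hence $z_\ell h^j_\ell/z_j\le(v^+/v_j)^{2/3}$, a bound that is trivial when $z_\ell\le z_j$. Since $v_j(v^+)^2\le1+o(1)$, (6) yields
$$v_jC_j/z_j^2\ge1-(1-\theta)v_j-\theta-o(1)\ge2\theta(1-\theta)-o(1).$$
On the other hand, (9), (1) and (19) give
$$v_jC_j/z_j^2\le c\,\big((Qz)_j+\varepsilon\big)/\mu(v_j)\le\theta+o(1).$$
This is a contradiction, since $\theta<1/2$.

*Step 2: the equilibrium is asymptotically symmetric.* By Lemma 2, Theorem 2 and Proposition 1, all $\zeta_\ell$ lie in $[E_\infty/A,A]$. So there is a constant $B$, fixed along the sequence, with $\kappa_\ell/z_m^2\in[1/(Bc),B/c]$ for all $\ell,m$.

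Let $k$ maximize $z$, and now let $j$ minimize $z$. Effective conductances are monotone in the conductances, so
$$C_k\le z_k^2E^{(n)}(B/c),\qquad C_j\ge z_j^2E^{(n)}\big(1/(Bc)\big).$$
Both values of $E^{(n)}$ tend to $E_\infty$. As $v_k\ge1-o(1)$ and $v_j\le1+o(1)$, (9) gives
$$\zeta_k\le\mu(1)E_\infty v_k^2+o(1),\qquad\zeta_j\ge\mu(1)E_\infty v_j^2-o(1). \tag{20}$$

Pass to a subsequence along which $\zeta_k,\zeta_j,v_k,v_j$ converge, and keep these names for the limits. Put $t:=\zeta_k/\zeta_j$. By (20) and Step 1,
$$1\le t\le(v_k/v_j)^2\le[(1-\theta)(1-2\theta)]^{-2}\le3.24 .$$
By (1), $v_k\le(1-\theta+\theta/t)^{-1}\le t^\theta$ and $1/v_j\le1+\theta(t-1)$. Thus $\ln t\le2\theta(\ln t+t-1)$. For $\theta\le1/6$, this gives $2\ln t\le t-1$.

The concave function $2\ln t-t+1$ vanishes at $1$ and is positive at $3.24$. Therefore $t=1$. By (1) and (20), $v_\ell\to1$ and $\zeta_\ell\to\mu(1)E_\infty$ uniformly in $\ell$, as required.

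### H. Proof of Theorem 5

By Theorems 2 and 3, Proposition 1 and Jensen's inequality, it suffices to show that $\langle\xi(c)\rangle\le A/\ln c$.

We use a result of Gurel-Gurevich and Nachmias [14, Lemma 3.6], in the following form. There is a universal constant $A$ such that, in any finite planar graph of maximum degree at most $4$ and for any integer $n\ge2$, all but a fraction $An^{-1/3}\ln n$ of the vertices $x$ have this property: there is a set of at most $An$ vertices whose complement is at effective resistance at least $(\ln n)/A$ from $x$. The resistance is infinite if the complement is empty. For such an $x$, there is a $[0,1]$-valued function $f$ with
$$f(x)=1,\qquad|\operatorname{supp}f|\le An,\qquad\sum_e(\nabla_ef)^2\le A/\ln n .$$

To reduce to bounded degree, we combine the star-tree transform of [14] with weight-balanced search trees [15]. List the links of each region in their order around it in the plane, and build a binary tree whose nodes are these links. Its root is a weighted median, so the links before it and the links after it each carry at most half of the total $Q$-weight. Its two subtrees are built recursively from these two lists.

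Replace each region by its tree, and join the two nodes that represent the same link. The resulting graph is planar, has maximum degree at most $4$, and has at most $6K$ vertices.

Give depth $0$ to the joining edges, and give each tree edge the depth of its lower end. Each link $\ell m$ defines a path between the roots of $\ell$ and $m$. An edge of depth $j$ lies on paths of total weight at most $2^{-j}$. Let $\varphi_\ell$ be the value of $f$ at the root of $\ell$. By Cauchy–Schwarz along the path,
$$(\varphi_\ell-\varphi_m)^2\le3\sum_{e\in\text{path}}2^{\operatorname{depth}(e)}(\nabla_ef)^2 .$$
Summing over the links gives $\sum_{\ell<m}Q_{\ell m}(\varphi_\ell-\varphi_m)^2\le3\sum_e(\nabla_ef)^2$.

If the root of $k$ is not exceptional, (2) and (3) give $\xi_k(c)\le A/\ln n+An/c$. At most $AKn^{-1/3}\ln n$ roots are exceptional, and for these $\xi_k(c)\le2$. Taking $n=\lceil\sqrt c\,\rceil$ completes the proof.

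## References

[1] O. Lindamulage De Silva, S. Lasaulce and I.-C. Morărescu, "On the efficiency of decentralized epidemic management and application to Covid-19," arXiv:2106.06220, 2021.

[2] J. Omic, A. Orda and P. Van Mieghem, "Protecting against network infections: A game theoretic perspective," *IEEE INFOCOM*, 2009.

[3] S. Trajanovski, Y. Hayel, E. Altman, H. Wang and P. Van Mieghem, "Decentralized protection strategies against SIS epidemics in networks," arXiv:1409.1730, 2014.

[4] G. Bouveret and A. Mandel, "Prophylaxis of epidemic spreading with transient dynamics," arXiv:2007.07580, 2020.

[5] M. DiCicco, H. Poskanzer and D. Reichman, "Inoculation strategies for bounded degree graphs," arXiv:2304.12303, 2023.

[6] Y. Zhang and S. Kapoor, "Equilibrium and selfish behavior in network contagion," arXiv:2503.00078, 2025.

[7] O. Lindamulage De Silva et al., "A game theory analysis of decentralized epidemic management with opinion dynamics," arXiv:2407.05020, 2024.

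[8] S. Barrett, "Global disease eradication," *J. Eur. Econ. Assoc.*, vol. 1, 2003.

[9] T. Hutchcroft, O. Rospuskova and O. Tamuz, "Local coordination and the geometry of social networks," arXiv:2602.12571, 2026.

[10] T. Uchiyama, "Local agreements, global spillovers: The geometry of underprovision," arXiv:2611.36900, 2026.

[11] G. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Cambridge University Press, 2010.

[12] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[13] P. Van Mieghem and J. Omic, "In-homogeneous virus spread in networks," arXiv:1306.2588, 2013.

[14] O. Gurel-Gurevich and A. Nachmias, "Recurrence of planar graph limits," *Ann. of Math.*, vol. 177, 2013; arXiv:1206.0707.

[15] K. Mehlhorn, "Nearly optimal binary search trees," *Acta Informatica*, vol. 5, 1975.
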